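# Signal detection in a data stream with limited memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal tests of whether a $d$-dimensional Gaussian mean is zero keep a running sum for every coordinate. We determine, up to universal constant factors, the sample size needed by a test that keeps only $s$ bits and makes $p$ passes over the data, for every $s$ above a logarithmic minimum. Against all means of norm at least $\varepsilon\le1$ it is $d/(\varepsilon^2\sqrt k)$, where $k=\min\{d,\,ps/\log(d/\varepsilon)\}$. Against weak sparse means, with $\ell$ nonzero coordinates of size $\alpha$, it is $\alpha^{-2}[d/(\ell k)+\log(1+d/(\ell\sqrt k))]$, where $k=\min\{d,\,ps/\log(1/\alpha)\}$. The memory needed for full statistical efficiency is therefore not monotone in the sparsity: it falls to about $\sqrt d$ as $\ell$ approaches $\sqrt d$, and then jumps to $d\log d$. The same analysis shows that interaction does not improve the rate of distributed Gaussian mean testing.

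## 1 Introduction

In the signal detection problem we observe independent vectors $X_1,\dots,X_n\sim\mathcal N(\mu,I_d)$ and test

$$H_0:\mu=0\qquad\text{against}\qquad H_1:\mu\in\Theta .$$

Two alternatives are standard. The dense alternative is $\Theta(\varepsilon)=\{\mu:\|\mu\|\ge\varepsilon\}$. The sparse alternative $\Theta(\ell,\alpha)$ consists of the vectors with exactly $\ell$ nonzero coordinates, each of absolute value at least $\alpha$. The optimal sample sizes are, respectively, of order

$$\frac{\sqrt d}{\varepsilon^2}\qquad\text{and}\qquad\frac1{\alpha^2}\log\Big(1+\frac{\sqrt d}{\ell}\Big)\tag{1}$$

(Ingster, 1997; Baraud, 2002; Collier et al., 2017).

The tests that attain (1) store the whole sample mean. This can be too expensive when the observations are, for example, stochastic gradients of a large model and we only want to know whether their mean vanishes. In this paper we ask what replaces (1) when memory is limited.

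A *$(p,s)$-test* has a state of $s$ bits and reads $X_1,\dots,X_n$ in order, $p$ times. Each new state is an arbitrary measurable function of the old state, the current observation, the current pass and position, and fresh randomness. The decision is a function of the final state. We write $n_\star(\Theta)$ for the smallest $n$ at which some $(p,s)$-test errs with probability at most $1/3$ under $H_0$ and under every $\mu\in\Theta$. Our tests store their random seeds in the $s$ bits, whereas our lower bounds hold even if all randomness is stored for free.

Throughout, $d\ge2$ and $\Lambda=\log(ed)$. Logarithms are natural, $c$ and $C$ are positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

### 1.1 Related work and contributions

Lower bounds under limited memory or communication are well developed for estimation and for locating a hidden coordinate or correlation (Shamir, 2014; Steinhardt and Duchi, 2015; Braverman et al., 2016; Dagan and Shamir, 2018). See Wu et al. (2026) for recent work on streaming mean estimation, and Diakonikolas et al. (2019) for testing discrete distributions.

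The closest work is that of Garg et al. (2026), who prove multi-pass memory lower bounds for detecting a sparse Gaussian mean. Their bounds are nearly optimal for logarithmic memory and a constant number of passes. They also allow the mean to be present in only a fraction of the observations, which we do not consider. To our knowledge, the sample complexity between logarithmic and unlimited memory has not been determined for either alternative.

One obstacle is that the usual arguments bound the information that the state carries about $\mu$. This gives bounds of the type $n\gtrsim d/(ps\,\varepsilon^2)$, which for dense signals are too weak by a polynomial factor. A test can hold a good deal of information about the direction of $\mu$ and still be unable to tell whether $\mu$ is zero.

In the distributed version of the dense problem, each observation is compressed separately. Acharya et al. (2020) gave protocols and lower bounds for it, and Szabó et al. (2023) found the optimal rates without interaction. These lower bounds do not cover streaming tests, which adapt to the past and may revisit the data.

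Our proofs build on several known ideas. Lemma 2 is a second-moment form of the interactive data processing inequality of Hadar et al. (2019), with the two-sided conditioning of Barak et al. (2013). Girish et al. (2023) prove a related square-root bound for Boolean protocols. Theorem 3 is a Gaussian counterpart of the logarithmic cost of counting in the coin problem (Braverman et al., 2020, 2024). We prove the forms that we need.

#### 1.1.1 Overview of results and contributions

Section 2 determines $n_\star$ for dense signals, and Section 3 does so for weak sparse signals. In both cases the upper and lower bounds agree up to universal constants, for any number of passes. Section 4 presents the two inequalities behind the lower bounds. Section 5 treats signals of known sign, interactive distributed protocols, and stochastic gradients. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

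## 2 Dense signal model

Here and below, $C_0$ is a sufficiently large universal constant.

**Theorem 1.** *Let $0<\varepsilon\le1$, $p\ge1$ and $s\ge C_0\log(d/\varepsilon)$. Then*

$$n_\star(\Theta(\varepsilon))\asymp\frac{d}{\varepsilon^2\sqrt k},\qquad k=\min\Big\{d,\ \frac{ps}{\log(d/\varepsilon)}\Big\}.$$

*The upper bound holds for iid observations from any distribution with mean $\mu$ and covariance at most $I_d$.*

*Remarks.* The quantity $k$ is the number of counters that the test can maintain over all its passes. Four times as much memory halves the sample size, and passes and memory enter only through their product. The unconstrained rate (1) is attained if and only if $ps\gtrsim d\log(d/\varepsilon)$. In particular, a constant number of bits per coordinate is not enough in one pass.

### 2.1 Inner product test

Algorithm 1 compresses the observations with a random sign sketch (Alon et al., 1999; Charikar et al., 2004) and takes the inner product of two successive averages. Such a product is unbiased for the squared norm of the mean, whatever the noise covariance. Statistics of this kind are used for high-dimensional means by Chen and Qin (2010), and for successive stochastic gradients by Pflug (1990) and Chee and Toulis (2018).

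> **Algorithm 1: inner product test.**
> **Input:** number of buckets $\kappa\asymp k$, and $n=2m$ observations.
>
> 1. Draw random signs $\sigma_i$ and a random partition of the coordinates into $\kappa$ equal buckets.
> 2. For each $t$ and bucket $j$, round $\sqrt{\kappa/d}\sum_{i\in\text{bucket }j}\sigma_iX_{ti}$ to an adjacent integer $W_{tj}$, independently and without bias.
> 3. Accumulate $U_j=\sum_{t\le m}W_{tj}$ and $V_j=\sum_{t>m}W_{tj}$. Reject if any running sum exceeds $10\sqrt{\kappa m}$ in absolute value.
> 4. Reject if $m^{-2}\sum_jU_jV_j>\kappa\varepsilon^2/(4d)$. Otherwise accept.

The buckets are divided among the passes. Only the seed, a rejection flag and the partial sum in Step 4 are carried from one pass to the next.

## 3 Sparse signal model

We consider signals that are weak both in norm and in each coordinate.

**Theorem 2.** *Let $1\le\ell\le d/2$, $0<\alpha\le\min\{\ell^{-1/2},1/\Lambda\}$, $p\ge1$ and $s\ge C_0\log(d/\alpha)$. Then*

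$$n_\star(\Theta(\ell,\alpha))\asymp\nu:=\frac1{\alpha^2}\left[\frac d{\ell k}+\log\Big(1+\frac d{\ell\sqrt k}\Big)\right],\qquad k=\min\Big\{d,\ \frac{ps}{\log(1/\alpha)}\Big\}.$$

*Remarks.* The first term is the time that $k$ counters need to come across a nonzero coordinate. The second is the time needed to separate the nonzero coordinates from chance fluctuations of the others. For $k=d$ we recover (1). The lower bound holds when the support is uniformly random and the nonzero entries are $\pm\alpha$ with independent signs.

### 3.1 Counting and scanning

A *vote* on coordinate $i$, based on $m$ observations, is positive if the average of their signs in that coordinate exceeds $\alpha/3$ in absolute value. When there are enough counters to cover several nonzero coordinates, we take one long vote on each of $\kappa\asymp k$ random coordinates and count the positive votes. With fewer counters we abandon unpromising coordinates early, as in sequential sparse recovery (Malloy and Nowak, 2014).

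> **Algorithm 2: scan test.**
> **Input:** number of registers $\kappa$, number of candidates $D$, epoch length $m$, and $h=\lceil\log_{10}(3D)\rceil$.
>
> 1. Select $D$ random coordinates and split them into $\lceil D/h\rceil$ lists of at most $h$ coordinates.
> 2. Divide the stream into rounds of $21h$ epochs. In each round, give every register a new list, while lists remain.
> 3. In each epoch, a register takes one vote on its current coordinate. It moves to the next coordinate as soon as the positive votes on the current one are not a strict majority.
> 4. Reject if some coordinate survives $h$ votes. Otherwise accept.

### 3.2 Illustration

Table 1 lists the regimes of Theorem 2, with $u=d/\ell$ and $\varepsilon^2=\ell\alpha^2$.

**Table 1.** Sample complexity of sparse detection. The last regime requires $\ell\ge\sqrt d$.

| Number of counters | Order of $\varepsilon^2n_\star$ | Optimal test |
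|---|---|---|
| $k\le u/\log u$ | $d/k$ | scan |
| $u/\log u\le k\le u^2$ | $\ell\log(1+u/\sqrt k)$ | scan, then count |
| $k\ge u^2$ | $d/\sqrt k$ | inner product |

The middle regime is a plateau: raising $k$ from $u$ to $u^2$ gains only a logarithmic factor.

For a concrete case, take $\ell\asymp d^\omega$ and $\alpha=\ell^{-1/2}$, with $0<\omega<1$ fixed. If $\omega<1/2$, the unconstrained rate is attained exactly when $ps\gtrsim d^{1-\omega}$. If $\omega\ge1/2$, it is attained exactly when $ps\gtrsim d\log d$. The exponent of the required memory jumps from $1/2$ to $1$ at $\omega=1/2$.

## 4 Limits of streaming tests

Fix a deterministic $(p,s)$-test and let $\mu=0$. Let $M_t$ be the tuple of its $p$ states just after position $t$, one from each pass. Given a partition of the stream into consecutive blocks, the *transcript* $T$ is the list of the $M_t$ at the right endpoints of the blocks.

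**Theorem 3.**

*(a) For every partition, $T$ determines the decision, the blocks are conditionally independent given $T$, and each block has mutual information at most $ps$ with $T$.*

*(b) Let $1<R\le n$. After adding ignored observations at both ends, the stream can be partitioned into $N$ blocks of a common length $r\le R$, with $Nr\le3n$, so that*

$$r\sum_{b=1}^NI(T;Y_b)\le\frac{6n\,ps}{\log_2R},\qquad Y_b=\frac1{\sqrt2}\Big(\frac1{\sqrt r}\sum_{t\in\text{block }b}X_t+Z_b\Big).$$

*Here the $Z_b\sim\mathcal N(0,I_d)$ are independent of each other and of the data.*

*Remarks.* The state has to be shared among $\log_2R$ time scales. At some scale, therefore, the test retains only $O(ps/\log R)$ nats about a noisy copy of a typical block sum. This is the source of the logarithm in $k$.

The next result bounds the part of a likelihood ratio that involves two or more blocks.

**Theorem 4.** *Let $Y_1,\dots,Y_N$ be independent $\mathcal N(0,I_d)$ vectors that are also conditionally independent given a finite-valued $T$. Let $0<|\delta|\le3/2$ and $\mathcal I\subseteq\{1,\dots,d\}$, and let $\mathcal G$ partition $\{1,\dots,N\}$ into groups of size at most $g$. Define $L_{bi}=e^{\delta Y_{bi}-\delta^2/2}$, $L_{Ai}=\prod_{b\in A}L_{bi}$, and*

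$$\Psi=\sum_{A\in\mathcal G}\sum_{i\in\mathcal I}\Big[L_{Ai}-1-\sum_{b\in A}(L_{bi}-1)\Big].\tag{2}$$

*Put $K=\delta^2\sum_b(I(T;Y_b)+1)$ and $\lambda=\delta^2(g+\Lambda^{3/2})$. Then*

$$\mathbb E\,\big|\mathbb E(\Psi\mid T)\big|\le C\min\Big\{e^{4|\delta|\sqrt\Lambda}\,K,\ \ e^{C\lambda}\sqrt{\lambda K}\Big\}.$$

*Remarks.* To leading order, $\Psi$ is a sum of inner products between different blocks. The second bound says that the correlation of a test with this sum grows only as the square root of the information it holds. The two bounds give the two terms of Theorem 2.

## 5 Extensions and applications

### 5.1 Signals of known sign

Let $\Theta_+(\ell,\alpha)$ be the set of nonnegative vectors in $\Theta(\ell,\alpha)$. A single counter that adds up all coordinates now succeeds with $O(d/(\ell\alpha)^2+1)$ observations.

**Theorem 5.** *(a) Under the assumptions of Theorem 2, $n_\star(\Theta_+(\ell,\alpha))\asymp\min\{d/(\ell\alpha)^2,\ \nu\}$.*

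*(b) For all $1\le\ell\le d/2$, $0<\alpha\le1$ and $p,s\ge1$,*

$$n_\star(\Theta_+(\ell,\alpha))\ge c\min\Big\{\frac d{\ell^2\alpha^2},\ \frac{d\,e^{-4\alpha\sqrt\Lambda}}{ps\,\ell\alpha^2}\Big\}.$$

*Remarks.* Part (b) covers signals stronger than those of Theorem 2. It shows that no test with $ps\le\ell e^{-4\alpha\sqrt\Lambda}=\ell\,d^{-o(1)}$ improves on the single counter by more than a constant factor.

### 5.2 Interactive distributed testing

Suppose that $n$ players hold one observation each and write on a shared blackboard, with public randomness and any number of rounds.

**Theorem 6.** *Let $0<\varepsilon\le1$ and $\beta\ge1$. If a protocol writes at most $n\beta$ bits in total and tests against $\Theta(\varepsilon)$ with both errors at most $1/3$, then $n\ge c\,d/(\varepsilon^2\sqrt{\min\{\beta,d\}})$.*

*Remarks.* This rate is attained with public randomness and one $\beta$-bit message per player (Acharya et al., 2020; Szabó et al., 2023). Neither interaction nor an adaptive division of the budget improves it.

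### 5.3 Stochastic gradients

Let $F$ be an expected loss whose stochastic gradients at a fixed point $\theta$ have covariance at most $\sigma^2I_d$. Suppose that we must distinguish $\nabla F(\theta)=0$ from $\|\nabla F(\theta)\|\ge\varepsilon$, where $\varepsilon\le\sigma$, in one pass and with $s\ge C_0\log(d\sigma/\varepsilon)$ bits besides $\theta$. By Theorem 1, the worst-case number of gradients is of order

$$\frac{\sigma^2}{\varepsilon^2}\max\Big\{\sqrt d,\ d\sqrt{\log(d\sigma/\varepsilon)/s}\Big\}.$$

The lower bound already holds for the loss $\frac12\|\theta-x\|^2$ with Gaussian $x$.

## 6 Conclusion

We determined the sample complexity of Gaussian signal detection for tests with limited memory and any number of passes. For dense signals, a sketched inner product of two averages is optimal. For weak sparse signals, a scanning regime and an inner product regime are separated by a plateau on which additional memory is almost useless.

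Three cases are not settled here: memory below the logarithmic minimum, matching bounds for signals stronger than those in Theorems 1 and 2, and sparse alternatives specified only by their norm, where the test must also adapt to the sizes of the entries.

## A Proofs of theorems

We use two standard facts about a standard Gaussian vector $Y$ and a random element $W$ on the same probability space.

**(F1)** If $Z$ is standard Gaussian and independent of $(Y,W)$, and $0\le v\le1$, then $I(W;\sqrt v\,Y+\sqrt{1-v}\,Z)\le v\,I(W;Y)$. This is entropy decay along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5), applied to the law of $Y$ given $W$.

**(F2)** If $\psi$ is 1-Lipschitz, then $\operatorname{Var}\mathbb E(\psi(Y)\mid W)\le2I(W;Y)$. This is the Gaussian transportation inequality (Bobkov and Götze, 1999), applied in the same way.

### A.1 Proof of Theorem 3

(a) A value of $T$ prescribes the incoming and outgoing state of every block in every pass. By induction along the run, $T$ takes this value exactly when each block maps its prescribed incoming states to its prescribed outgoing states. This event is a product set over the blocks, which gives conditional independence. The final state is part of $T$.

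If a block ends at $t$, the whole transcript can be computed from $M_t$ and the observations $O$ outside the block. Hence, for any function $Y$ of the block and of independent noise,

$$I(T;Y)\le I(M_t,O;Y)=I(M_t;Y\mid O)\le H(M_t)\le ps.\tag{3}$$

(b) Add ignored observations so that positions run from $1-n$ to $2n$. Let $J=\lfloor\log_2R\rfloor$ and fix $1\le t\le2n$. For $0\le j\le J$, let $S_j$ be the sum of the observations in the window $(t-2^j,t]$, and let $O_j$ be the observations outside it. With an independent standard Gaussian $Z$, define

$$F_j=H(M_t\mid O_j),\qquad I_{tj}=I(M_t;\,S_j+2^{j/2}Z\mid O_j).$$

For $j\ge1$, reveal the first half of the window. The chain rule gives

$$I_{tj}\le(F_j-F_{j-1})+I(M_t;\,S_{j-1}+2^{j/2}Z\mid O_{j-1}).$$

Write $2^{j/2}Z=2^{(j-1)/2}(Z'+Z'')$ with independent standard Gaussians. Given $O_{j-1}$, the vector $S_{j-1}+2^{(j-1)/2}Z'$ is $\mathcal N(0,2^jI_d)$, and the remaining noise has variance $2^{j-1}$. By (F1) with $v=2/3$,

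$$I_{tj}\le F_j-F_{j-1}+\tfrac23I_{t,j-1}.$$

Since $I_{t0}\le F_0$, summing gives $\sum_{j=0}^JI_{tj}\le3F_J\le3ps$.

Now sum over $t$. There is a $j$ with $\sum_{t=1}^{2n}I_{tj}\le6nps/(J+1)$. Put $r=2^j$. Some residue class of $t$ modulo $r$ contributes at most a fraction $1/r$ of this sum. Take the blocks of length $r$ that end at the positions of this class, from the first positive one to the first one that is at least $n$. They cover the original stream and have total length at most $3n$. Inequality (3) and $J+1\ge\log_2R$ complete the proof. ∎

### A.2 Proof of Theorem 4

For $z>0$ let $\phi(z)=z-1-\log z$. Then

$$(\sqrt z-1)^2\le\phi(z)\le(z-1)^2/z,\tag{4}$$

and $\mathbb E\phi(Q)=-\mathbb E\log Q$ whenever $\mathbb EQ=1$. We first prove two lemmas.

**Lemma 1.** *Let $Y\sim\mathcal N(0,1)$, $\iota=I(Y;W)$ and $|x|\le5$. Then $\bar L=\mathbb E(e^{xY-x^2/2}\mid W)$ satisfies*

$$-\mathbb E\log\bar L\le Cx^2e^{4|x|\sqrt\Lambda}\,(\iota+1/d).$$

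*Proof.* By symmetry let $x>0$. Put $\bar Y=\mathbb E(Y\mid W)$. Jensen's inequality gives $-\log\bar L\le x|\bar Y|+13$. If $x|\bar Y|\le1$ or $\bar L\ge1$, then (4) gives $\phi(\bar L)\le e^{14}(\bar L-1)^2$. Otherwise $\phi(\bar L)\le-\log\bar L\le14x^2\bar Y^2$. By (F2),

$$\mathbb E\phi(\bar L)\le e^{14}\operatorname{Var}\bar L+28x^2\iota.$$

Let $y_0=2\sqrt\Lambda$ and $\psi(y)=e^{x\min\{y,y_0\}-x^2/2}$. This function has Lipschitz constant at most $xe^{xy_0}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big(e^{xY-x^2/2}-\psi(Y)\big)^2\le x^2\,\mathbb E\big(Y^2e^{10Y}1\{Y>y_0\}\big)\le Cx^2e^{-y_0^2/4}\le Cx^2/d.$$

Applying (F2) to $\psi$ now gives $\operatorname{Var}\bar L\le4x^2e^{2xy_0}\iota+Cx^2/d$. ∎

**Lemma 2.** *Let $\xi_1,\dots,\xi_m,\zeta_1,\dots,\zeta_m$ be independent, and suppose that the families $\xi$ and $\zeta$ are conditionally independent given a finite-valued $T$. Let $U_i$ and $V_i$ be centered, square-integrable functions of $\xi_i$ and $\zeta_i$, respectively. Put $\bar U_i=\mathbb E(U_i\mid T,\xi_{<i})$ and $\bar V_i=\mathbb E(V_i\mid T,\zeta_{>i})$. Then*

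$$\mathbb E\Big[\mathbb E\Big(\sum_iU_iV_i\,\Big|\,T\Big)^2\Big]\le\sum_i\mathbb E\big(\bar U_i^2V_i^2+U_i^2\bar V_i^2\big).$$

*Proof.* Let $R_i=(U_i-\bar U_i)(V_i-\bar V_i)$. Given $T$, each expectation below factors into a $\xi$-part and a $\zeta$-part. In particular $\mathbb E(R_i\mid T)=0$.

For $j<i$, both $U_j$ and $\bar U_j$ are functions of $(T,\xi_{<i})$, so the $\xi$-parts of $\mathbb E(R_iU_jV_j\mid T)$ and $\mathbb E(R_iR_j\mid T)$ vanish. For $j>i$ the $\zeta$-parts vanish. Also $\mathbb E(R_iU_iV_i)=\mathbb ER_i^2$, and the products $U_iV_i$ are unconditionally orthogonal. The left side of the lemma is therefore at most

$$\mathbb E\Big(\sum_iU_iV_i-\sum_iR_i\Big)^2=\sum_i\big(\mathbb EU_i^2V_i^2-\mathbb ER_i^2\big).$$

Finally, $\mathbb E(R_i^2\mid T)=\mathbb E(U_i^2-\bar U_i^2\mid T)\,\mathbb E(V_i^2-\bar V_i^2\mid T)$. Expand this product and drop the nonnegative term $\mathbb E(\bar U_i^2\bar V_i^2\mid T)$. ∎

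We turn to the theorem. The index $i$ ranges over $\mathcal I$.

**First bound.** Let $\bar L_{bi}=\mathbb E(L_{bi}\mid T)$. Conditional independence and $z-1\ge\log z$ give

$$\mathbb E(\Psi\mid T)=\sum_{A,i}\Big[\prod_{b\in A}\bar L_{bi}-1-\sum_{b\in A}(\bar L_{bi}-1)\Big]\ge-\sum_{b,i}\phi(\bar L_{bi}).$$

The left side has mean zero, so its expected absolute value is at most $2\sum_{b,i}\mathbb E\phi(\bar L_{bi})$. Now apply Lemma 1. Since the coordinates of $Y_b$ are independent, $\sum_iI(T;Y_{bi})\le I(T;Y_b)$, and the first bound follows.

**Second bound, step 1: splitting the groups.** Splitting a group into parts $A$ and $B$ writes its term in (2) as the terms of $A$ and $B$ plus $\sum_i(L_{Ai}-1)(L_{Bi}-1)$. Singletons contribute zero. Repeated halving therefore gives

$$\Psi=\sum_{j=1}^{\lceil\log_2g\rceil}\Xi_j,\qquad\Xi_j=\sum_{(A,B)}\sum_i(L_{Ai}-1)(L_{Bi}-1),$$

where the sets at level $j$ are disjoint and $|A\cup B|\le2^j$. Fix $j$ and put $\lambda_j=\delta^2\max\{2^j,\Lambda\}$.

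Apply Lemma 2 to $\Xi_j$, ordering its terms first by pair and then by $i$. The variables $\xi$ and $\zeta$ of a term are $(Y_{bi})_{b\in A}$ and $(Y_{bi})_{b\in B}$. For one term, write

$$U=L_{Ai}-1,\qquad V=L_{Bi}-1,\qquad W=\big(T,\ (Y_{b,<i})_{b\in A},\ (Y_{b,>i})_{b\in B}\big),$$

and let a bar denote conditional expectation given $W$.

The $Y_b$ are conditionally independent given $T$. Hence $\bar U$ and $\bar V$ are the conditional means in Lemma 2, and the $Y_{bi}$ with $b\in A\cup B$ are conditionally independent given $W$. For the same reason, $\iota_{bi}:=I(Y_{bi};W)$ equals $I(Y_{bi};T\mid Y_{b,<i})$ for $b\in A$, and $I(Y_{bi};T\mid Y_{b,>i})$ for $b\in B$. By the chain rule,

$$\sum_i\iota_{bi}\le I(T;Y_b).\tag{5}$$

**Step 2: one term.** Put $\Delta=\delta^2\sum_{b\in A\cup B}(\iota_{bi}+1/d)$. We claim that

$$\mathbb E(\bar U^2V^2)\le C\lambda_je^{C\lambda_j}\Delta.\tag{6}$$

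Let $\vartheta=3\max\{1,\lambda_j^{-1/2}\}$, and define

$$H_A=\delta\sum_{b\in A}Y_{bi},\qquad Q_A=\cosh(\vartheta H_A)\,e^{-\vartheta^2\delta^2|A|/2}.$$

Define $Q_B$ in the same way. Thus $Q_A$ is the average of the two likelihood ratios that shift every $Y_{bi}$, $b\in A$, by $\vartheta\delta$ or by $-\vartheta\delta$.

If $\lambda_j\ge1$, then $U^2\le e^{2|H_A|}\le2\cosh(\vartheta H_A)$. If $\lambda_j<1$, then with $z=|H_A|/\sqrt{\lambda_j}$ we have $U^2\le\lambda_j(1+z)^2e^{2z}\le C\lambda_j\cosh(\vartheta H_A)$. In both cases,

$$U^2\le wQ_A,\qquad V^2\le wQ_B,\qquad w=C\lambda_je^{5\lambda_j}.$$

It follows that $\mathbb E(\bar U^2V^2)\le w\,\mathbb E(\bar U^2\bar Q_B)$ and $\bar U^2\le w\bar Q_A$. Let $\Omega$ be the event that $\bar Q_A>2$ or $\bar Q_B>2$.

Off $\Omega$ we have $|\bar U|\le\sqrt{2w}$, so (4) gives

$$\bar U^2\bar Q_B\le2\big(\sqrt{\bar L_{Ai}}+1\big)^2\big(\sqrt{\bar L_{Ai}}-1\big)^2\le C(1+w)\,\phi(\bar L_{Ai}).$$

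On $\Omega$ we use $z\le2+2\phi(z)$, and $\phi(z)\ge1/6$ for $z\ge2$. Both follow from (4), and they give

$$\bar U^2\bar Q_B\le w\bar Q_A\bar Q_B\le w\big[12\phi(\bar Q_A)+12\phi(\bar Q_B)+2\phi(\bar Q_A\bar Q_B)\big].$$

By conditional and unconditional independence, $\mathbb E(\bar Q_A\bar Q_B)=\mathbb E(Q_AQ_B)=1$. Taking expectations,

$$\mathbb E(\bar U^2\bar Q_B)\le-C(1+w)\,\mathbb E\log\bar L_{Ai}-14w\,\big(\mathbb E\log\bar Q_A+\mathbb E\log\bar Q_B\big).$$

Given $W$, the expectation of each likelihood ratio factors over $b$, so its logarithm is a sum over $b$. For $\bar Q_A$ and $\bar Q_B$ we first use convexity of $-\log$ to separate the two shifts. We then apply Lemma 1 with $x=\delta$ and $x=\pm\vartheta\delta$. This is allowed because $|\vartheta\delta|\le5$, and we have $|\vartheta\delta|\sqrt\Lambda\le3+3\lambda_j$. The result is

$$\mathbb E(\bar U^2\bar Q_B)\le Ce^{C\lambda_j}(1+w+w\vartheta^2)\Delta\le Ce^{C\lambda_j}\Delta.$$

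Multiplying by $w$ proves (6).

**Step 3: summation.** By symmetry, (6) also bounds $\mathbb E(U^2\bar V^2)$. Lemma 2 and (5) give $\mathbb E[\mathbb E(\Xi_j\mid T)^2]\le C\lambda_je^{C\lambda_j}K$. Moreover $\lambda_j\le2\lambda$ and

$$\sum_j\sqrt{\lambda_j}\le|\delta|\big(C\sqrt g+\sqrt\Lambda\log_2\Lambda\big)\le C\sqrt\lambda.$$

The triangle inequality gives the second bound. ∎

### A.3 From transcripts to testing error

Put $\rho=\ell/d\le1/2$ and $\tau=n\alpha^2$, where $\alpha\le1$. The *signed prior* draws a uniformly random support of size $\ell$ and independent entries $\pm\alpha$ on it. The *positive prior* sets all these entries to $\alpha$.

The *advantage* of a test is its rejection probability under the prior minus that under $H_0$. A test with both errors at most $1/3$ has advantage at least $1/3$, and so does the deterministic test obtained from some fixing of its randomness.

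Let $\mathcal F$ be a class of deterministic rejection indicators that is closed under adding a fixed vector to every observation. Both $(p,s)$-tests and the protocols of Theorem 6 form such classes. Let $\Psi_0$ be the statistic (2) for the vectors $X_1,\dots,X_n$, with a single group and $\delta=a\in\{\alpha,-\alpha\}$. Define

$$\Gamma=\sup_{f\in\mathcal F,\ \mathcal I,\ a}\big|\mathbb E_0(f\Psi_0)\big|.$$

The summands of $\Psi_0$ are independent and centered, with variance $e^\tau-1-n(e^{\alpha^2}-1)\le\tau^2e^\tau$. So we always have

$$\Gamma\le\tau e^\tau\sqrt d.\tag{7}$$

**Lemma 3.** *Every $f\in\mathcal F$ has advantage at most $2\rho(\Gamma+\alpha^2\sqrt{nd})$ for the signed prior, and at most $2\rho(\Gamma+\alpha\sqrt{2nd})$ for the positive prior.*

*Proof.* With $L_{ti}=e^{aX_{ti}-\alpha^2/2}$,

$$\sum_{i\in\mathcal I}\big(\mathbb E_{ae_i}f-\mathbb E_0f\big)=\mathbb E_0(f\Psi_0)+\mathbb E_0\Big(f\sum_{t}\sum_{i\in\mathcal I}(L_{ti}-1)\Big).$$

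The variables $L_{ti}-1$ are independent and centered, with variance $e^{\alpha^2}-1\le2\alpha^2$. After averaging over the sign of $a$, their variance is $\cosh(\alpha^2)-1\le\alpha^4$. The last term is thus at most $\alpha\sqrt{2nd}$, and at most $\alpha^2\sqrt{nd}$ after averaging.

Now generate $\mu$ by adding its $\ell$ nonzero coordinates one at a time. At each step, apply this bound to $f$ translated by the current vector, with $\mathcal I$ the set of coordinates that are still zero. The new coordinate is uniform in $\mathcal I$, and $|\mathcal I|\ge d/2$. Summing over the $\ell$ steps proves the lemma. ∎

**Lemma 4.** *Let $\mathcal F$ be the class of deterministic $(p,s)$-tests. Suppose that $\alpha\le1/\Lambda$, $k_0:=ps/\log(1/\alpha)\ge1$, and $n\ge n_0:=\alpha^{-1/3}\Lambda^{3/2}$. Then*

$$\Gamma\le C\tau\min\{k_0,\ e^{C\tau}\sqrt{k_0}\}.$$

*Proof.* Apply Theorem 3(b) with $R=\alpha^{-1/4}\le n$. Including the ignored observations in $\Psi_0$ does not change $\mathbb E_0(f\Psi_0)$, because their likelihood ratios have mean one. We use two instances of (2).

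- $\Psi_1$ is formed from the single observations, with $\delta=a$ and the blocks as groups.
- $\Psi_2$ is formed from $Y_1,\dots,Y_N$, with $\delta=a\sqrt{2r}$ and a single group.

For the second instance, integrating out $Z_b$ gives

$$\mathbb E\big(e^{\delta Y_{bi}-\delta^2/2}\mid X\big)=\prod_{t\in\text{block }b}e^{aX_{ti}-\alpha^2/2}.$$

Hence $\Psi_0=\Psi_1+\mathbb E(\Psi_2\mid X)$, and $\mathbb E_0(f\Psi_0)=\mathbb E_0(f\Psi_1)+\mathbb E_0(f\Psi_2)$. Every transcript determines $f$, so Theorem 4 bounds both terms.

For $\Psi_1$, use the transcript of the partition into single observations. Theorem 3(a) gives $K\le6\tau ps$. Also $\lambda\le2\alpha^{7/4}\Lambda^{3/2}\le2$ and $\lambda\log(1/\alpha)\le C\alpha^2n_0\le C\tau$. The second bound of Theorem 4 gives $|\mathbb E_0(f\Psi_1)|\le C\tau\sqrt{k_0}$.

For $\Psi_2$, use the transcript from Theorem 3(b). Here $|\delta|\le|\delta|\sqrt\Lambda\le\sqrt2$, and

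$$K\le2\alpha^2\Big(\frac{6nps}{\log_2R}+3n\Big)\le C\tau k_0,\qquad\lambda=2\alpha^2(rN+r\Lambda^{3/2})\le8\tau.$$

The two bounds of Theorem 4 give $|\mathbb E_0(f\Psi_2)|\le C\tau\min\{k_0,e^{C\tau}\sqrt{k_0}\}$. ∎

### A.4 Lower bounds in Theorems 1, 2, 5 and 6

A test may ignore observations, so in each case it suffices to rule out one sample size of the claimed order. Let $c_1>0$ be a small universal constant. The constants $C$ below do not depend on it.

**Theorem 2.** The only assumption on memory used here is $k_0\ge1$. Put $z=1/(\rho\sqrt k)$, so that $\alpha^2\nu=1/(\rho k)+\log(1+z)$. We first show that

$$\rho\Gamma\le Cc_1\qquad\text{whenever }n_0\le n\le c_1\nu.\tag{8}$$

Suppose that $1/(\rho k)>2\log(1+z)$. This is impossible for $k=d$, since $1/\ell\le2\log(1+1/\ell)$. So $k=k_0$, and Lemma 4 gives $\rho\Gamma\le C\rho\tau k\le Cc_1$.

Otherwise $\tau\le3c_1\log(1+z)$. Lemma 4 and (7) give, for small $c_1$,

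$$\rho\Gamma\le\frac{C\tau e^{C\tau}}z\le Cc_1\frac{\sqrt{1+z}\,\log(1+z)}z\le Cc_1.$$

This proves (8). Next, $\nu\le2/(\rho\alpha^2)$ and $\ell\alpha^2\le1$ imply $\rho\alpha^2\sqrt{nd}\le\sqrt{2c_1}$. By Lemma 3, the advantage for the signed prior is below $1/3$ when $c_1$ is small.

It remains to check that $n=\lfloor c_1\nu\rfloor$ is at least $n_0$. Since $k\le d$, we have $\nu\ge\frac12\alpha^{-2}\min\{1,\sqrt d/\ell\}$.

- If $\ell\le\sqrt d$, then $n_0/\nu\le2\alpha^{5/3}\Lambda^{3/2}\le2\alpha^{1/6}$.
- If $\ell>\sqrt d$, then $\alpha\le d^{-1/4}$ and $\nu\ge1/(2\alpha)$, so $n_0/\nu\le2\alpha^{2/3}(1+4\log(1/\alpha))^{3/2}$.

Thus $n\ge n_0$ once $\alpha$ is below a universal constant. For larger $\alpha$, the condition $\Lambda\le1/\alpha$ bounds $d$ and hence $\nu$, and the claim follows from $n_\star\ge1$. ∎

**Theorem 1.** Take $\ell=\lfloor d/2\rfloor$ and $\alpha=\varepsilon/\sqrt\ell$, so that $\Theta(\ell,\alpha)\subseteq\Theta(\varepsilon)$. If $\alpha>1/\Lambda$, then $d$ and $1/\varepsilon$ are bounded and there is nothing to prove. Otherwise $\log(1/\alpha)\asymp\log(d/\varepsilon)$ and $k_0\ge1$. The bound just proved is then at least $c\alpha^{-2}\log(1+1/\sqrt k)\ge cd/(\varepsilon^2\sqrt k)$. ∎

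**Theorem 5.** Use the positive prior. If $n\le c_1d/(\ell\alpha)^2$, then $\rho\alpha\sqrt{2nd}\le\sqrt{2c_1}$, so by Lemma 3 we only need $\rho\Gamma$ to be small.

For (a), take $n=\lfloor c_1\min\{d/(\ell\alpha)^2,\nu\}\rfloor$. If $\ell\le\sqrt d$, the minimum is at least $\alpha^{-2}/2$. Then (8) applies for small $\alpha$, and the claim is trivial for the remaining $\alpha$, as above. If $\ell>\sqrt d$, then $\tau\le c_1\sqrt d/\ell\le c_1$, and (7) gives $\rho\Gamma\le ec_1$.

For (b), apply the first bound of Theorem 4 directly to $\Psi_0$, with the transcript of single observations. By Theorem 3(a), $\Gamma\le Ce^{4\alpha\sqrt\Lambda}\tau ps$. So $\rho\Gamma\le Cc_1$ when $n\le c_1de^{-4\alpha\sqrt\Lambda}/(ps\,\ell\alpha^2)$. ∎

**Theorem 6.** Let $k=\min\{\beta,d\}$, $\ell=\lfloor d/2\rfloor$ and $\alpha=\varepsilon/\sqrt\ell$. By adding silent players, it suffices to rule out $n=\lfloor c_1d/(\varepsilon^2\sqrt k)\rfloor$. We may assume $n\ge\Lambda^{3/2}$, since otherwise $d$ and $1/\varepsilon$ are bounded.

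For a deterministic protocol, each value of the blackboard $T$ corresponds to a product set. The observations are therefore conditionally independent given $T$, and $\sum_tI(T;X_t)\le H(T)\le n\beta$. Theorem 4 applies to $\Psi_0$ with $K\le2\tau\beta$ and $\lambda\le2\tau$. Together with (7) it gives $\Gamma\le C\tau e^{C\tau}\sqrt k$.

Finally, $\tau\le3c_1/\sqrt k$ and $\alpha^2\sqrt{nd}\le3\sqrt{c_1}$. By Lemma 3, the advantage is below $1/3$ for small $c_1$. ∎

## B Error analysis of the tests

**Seeds and memory.** Append independent $\mathcal N(0,1)$ coordinates so that $d$ is a power of two. This changes the rates by constant factors only. Order the coordinates by a random invertible affine map of the field with $d$ elements. Any two coordinates then receive a uniformly random pair of distinct positions. Buckets and selected coordinates are consecutive in this order. The signs in Algorithm 1 are four-wise independent, and independent of the order. These seeds take $O(\log d)$ bits.

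Let $w=\log(d/\varepsilon)$ for dense signals and $w=\log(1/\alpha)$ for sparse signals. Each test below has $\kappa$ registers, which read disjoint sets of coordinates and use at most $C_1w$ bits each, for a universal $C_1$. It also stores the seeds, a flag and one accumulator, and these fit in $s/2$ bits when $C_0$ is large. The registers can be divided among the passes. We let $\kappa$ be the largest power of two not exceeding $\min\{d,\ p\lfloor s/(2C_1w)\rfloor\}$. Then $\kappa\asymp k$, and either $\kappa\ge128$ or $\kappa=d$.

### B.1 Upper bound in Theorem 1

Let $P$ be the sketch matrix in Step 2 of Algorithm 1. Its rows are orthonormal. Two coordinates share a bucket with probability at most $1/\kappa$, so

$$\mathbb E\|P\mu\|^2=\frac\kappa d\|\mu\|^2,\qquad\operatorname{Var}\|P\mu\|^2\le\frac2\kappa\Big(\frac\kappa d\|\mu\|^2\Big)^2.$$

Put $\gamma=\kappa\varepsilon^2/(2d)$. Under $H_1$ we have $\|P\mu\|^2\ge\gamma$ with probability at least $15/16$. This follows from Chebyshev's inequality if $\kappa\ge128$, and it always holds if $\kappa=d$.

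Given $P$, the vectors $W_t$ are iid with mean $P\mu$ and covariance at most $2I_\kappa$. Ignoring overflow, $S=m^{-2}\sum_jU_jV_j$ therefore satisfies

$$\mathbb E(S\mid P)=\|P\mu\|^2,\qquad\operatorname{Var}(S\mid P)\le\frac{4\|P\mu\|^2}m+\frac{4\kappa}{m^2}.$$

Take $m=\lceil200\sqrt\kappa/\gamma\rceil\asymp d/(\varepsilon^2\sqrt k)$. By Chebyshev's inequality, comparing $S$ with $\gamma/2$ errs with probability at most $1/10$, both when $\mu=0$ and when $\|P\mu\|^2\ge\gamma$.

Under $H_0$, Kolmogorov's maximal inequality bounds the probability of overflow in Step 3 by $2\kappa\cdot2m/(100\kappa m)=1/25$. Under $H_1$, overflow gives the correct answer. Both errors are thus below $1/3$, and every stored integer has $O(\log(d/\varepsilon))$ bits. ∎

### B.2 Upper bounds in Theorems 2 and 5

If $|\mu_i|\ge\alpha$, the sign of $X_{ti}$ has mean at least $2\alpha/3$ in absolute value. By Hoeffding's inequality, a vote based on $m$ observations is wrong with probability at most

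$$\eta(m)=2e^{-m\alpha^2/18}.$$

Let $\rho=\ell/d$. Among the first $D$ coordinates in the random order, the number of nonzero ones has mean $\rho D$ and variance at most $\rho D$. We distinguish three cases.

**Case 1: $\rho\sqrt\kappa\ge1$.** Run Algorithm 1 with $\varepsilon=\alpha\sqrt\ell$. Here $\ell\ge\sqrt d$, so $\alpha\le d^{-1/4}$ and its registers have $O(\log(1/\alpha))$ bits. It uses $O(\alpha^{-2}/(\rho\sqrt\kappa))=O(\nu)$ observations.

**Case 2: $\rho\sqrt\kappa<1$ and $\rho\kappa\ge1000$.** Take one vote on each of the first $\kappa$ coordinates, using all $n$ observations. Choose

$$n=O\big(\alpha^{-2}\log(1+1/(\rho\sqrt\kappa))\big)\quad\text{so that}\quad\eta(n)\le\rho^2\kappa/1000.$$

Let $q\le\eta(n)$ be the probability of a positive vote on a zero coordinate. Reject if the number of positive votes exceeds $\kappa q+\rho\kappa/8$.

Given the order, the count has variance at most $\kappa\eta(n)\le(\rho\kappa)^2/1000$. Under $H_0$ its mean is $\kappa q$. Under $H_1$, except with probability $4/1000$, at least $\rho\kappa/2$ nonzero coordinates are selected, and the mean is then at least $\kappa q+\rho\kappa/4$. Chebyshev's inequality bounds both errors by $68/1000$. Each register has $O(\log n)=O(\log(1/\alpha))$ bits, because $\Lambda\le1/\alpha$.

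**Case 3: $\rho\sqrt\kappa<1$ and $\rho\kappa<1000$.** Run Algorithm 2 with $D=\min\{d,\lceil1000/\rho\rceil\}$, and with $m=O(\alpha^{-2})$ chosen so that $\eta(m)\le1/400$. Different epochs use different observations. So the probability that at least half of $t$ successive votes on a coordinate are wrong is at most $2^t\,400^{-t/2}=10^{-t}$.

Under $H_0$, the test rejects with probability at most $D\,10^{-h}\le1/3$.

Under $H_1$, some list contains a nonzero coordinate, except with probability $1/1000$. Consider the first nonzero coordinate of such a list. Each zero coordinate before it takes at most $10/9$ epochs in expectation. By Markov's inequality it is reached within $20h$ epochs, except with probability $1/18$. It then survives $h$ votes, except with probability $\sum_{t\ge1}10^{-t}=1/9$. The total error is below $1/3$.

The test needs $\lceil D/(h\kappa)\rceil$ rounds, and so at most $21m(D/\kappa+h)$ observations. Since $\rho\kappa<1000$, we have $h\le C\log(2/\rho)\le C\log(1+1/(\rho\sqrt\kappa))$. The sample size is therefore $O(\nu)$. A register stores a sum of at most $m$ signs and three integers of size at most $h+1\le C/\alpha$, which takes $O(\log(1/\alpha))$ bits. This proves the upper bound in Theorem 2.

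For Theorem 5(a), these tests still apply. Alternatively, run the test of Section B.1 with the single row $P=d^{-1/2}(1,\dots,1)$ and threshold $\gamma/2$, where $\gamma=(\ell\alpha)^2/d\le1$. Then $\|P\mu\|^2\ge\gamma$ for every $\mu\in\Theta_+(\ell,\alpha)$, so $O(d/(\ell\alpha)^2)$ observations and $O(\log(d/\alpha))$ bits suffice. Taking the better of the two tests completes the proof. ∎
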